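\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Optimal Coupling Exponents in the Null Control Cost of One-Dimensional Stochastic Parabolic Cascades with Distinct Constant Diffusivities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a cascade of two forward stochastic reaction--convection--diffusion equations with constant diffusivities. One control acts on the drift of the first equation, in an open set that is not dense, and two controls act on the noise terms. Known bounds for the logarithm of the null control cost contain the zero- and first-order couplings $a_{12}$ and $B_{12}$ with exponents $1/3$ and $1/2$. We find the optimal exponents on an interval when the diffusivities are distinct. They depend on the time regularity of the cascade coefficient $a_{21}$. If $a_{21}$ is bounded and uniformly $\beta$-H\"older in time, with $0\le\beta\le1/4$, they are $1/(3+2\beta)$ and $1/(2+2\beta)$. The end values $2/7$ and $2/5$ cannot be lowered even for $a_{21}\equiv1$. For equal diffusivities on an interval, and for any constant diffusivities in a smooth planar domain, $1/3$ and $1/2$ cannot be lowered even for $a_{21}\equiv1$. The upper bounds follow from a new Carleman estimate. The lower bounds come from examples with real, smooth, deterministic coefficients.
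\end{abstract}

\section{Introduction and Main Results}

Once a system is known to be null controllable, one wants to know how large the controls must be. For the heat equation with a bounded potential $a$, Carleman estimates produce a factor $\exp(C\|a\|_\infty^{2/3})$ in the cost \cite{FZ}. Duyckaerts, Zhang and Zuazua \cite{DZZ} proved that this exponent is optimal for systems in even dimensions, using the rapidly decaying complex solutions of Meshkov \cite{Mesh}.

In a cascade system the coefficients enter the cost with different exponents. For deterministic cascades, explicit bounds were given by Gonz\'alez-Burgos and de Teresa \cite{GT}. Elgrou, Gregorio and Rhandi \cite{EGR} obtained such a bound for two forward stochastic equations. As in the scalar theory \cite{TZ,BBEM}, they use additional controls in the noise terms. Without such controls, a stochastic heat equation can fail to be null controllable \cite{HL}. Sharp costs for a different limit, that of a vanishing principal coupling, are studied in \cite{Zhu}.

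This paper determines how far the dependence on the couplings in \cite{EGR} can be improved on an interval, for constant diffusivities. The answer depends on two features that the bound of \cite{EGR} does not detect: whether the diffusivities coincide, and how regular the cascade coefficient is in time.

Let $G\subset\R^N$ be a bounded smooth domain, $G_0\subset G$ a nonempty open set, and $T>0$. Put $Q=(0,T)\times G$, $Q_0=(0,T)\times G_0$ and $\Sigma=(0,T)\times\partial G$. Let $W$ be a real Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with its augmented natural filtration. A subscript $\mathcal F$ indicates a space of adapted processes, and $\|\cdot\|_\infty$ is the essential supremum in all variables. For constants $\nu_1,\nu_2>0$ and real bounded adapted coefficients, consider
\begin{equation}\label{sys}
\begin{cases}
dy-\nu_1\Delta y\,dt=[a_{11}y+a_{12}z+B_{11}\cdot\nabla y+B_{12}\cdot\nabla z+f\chi_{G_0}]\,dt+g_1\,dW&\text{in }Q,\\
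dz-\nu_2\Delta z\,dt=[a_{21}y+a_{22}z+B_{22}\cdot\nabla z]\,dt+g_2\,dW&\text{in }Q,\\
y=z=0&\text{on }\Sigma,\\
y(0)=y_0,\quad z(0)=z_0&\text{in }G.
\end{cases}
\end{equation}
The control $(f,g_1,g_2)$ belongs to $L^2_{\mathcal F}(0,T;L^2(G_0))\times L^2_{\mathcal F}(0,T;L^2(G))^2$. The \emph{cost} $\mathcal C_T$ is the least constant such that every $(y_0,z_0)\in L^2(G)^2$ can be steered to zero at time $T$, almost surely, by a control of norm at most $\mathcal C_T\|(y_0,z_0)\|$. The adjoint system is
\begin{equation}\label{adj}
\begin{cases}
dh+\nu_1\Delta h\,dt=[-a_{11}h-a_{21}k+\dv(hB_{11})]\,dt+H\,dW&\text{in }Q,\\
dk+\nu_2\Delta k\,dt=[-a_{12}h-a_{22}k+\dv(hB_{12}+kB_{22})]\,dt+K\,dW&\text{in }Q,\\
h=k=0&\text{on }\Sigma,
\end{cases}
\end{equation}
with square integrable $\mathcal F_T$-measurable terminal data. Solutions are understood in the usual weak sense; in particular, $h,k\in L^2_{\mathcal F}(0,T;H^1_0(G))$. By duality \cite[Chapter 7]{LZ}, $\mathcal C_T$ is the best constant in
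\begin{equation}\label{obs}
\|(h(0),k(0))\|_{L^2(G)^2}\le\mathcal C_T\,\Ob,\qquad
\Ob^2:=\E\iint_Q(h^2\chi_{G_0}+H^2+K^2)\,dx\,dt .
\end{equation}

We impose two conditions on the cascade coefficient.
\begin{itemize}
\item[(i)] \textbf{Sign and size.} For a nonempty open set $\widetilde G_0\Subset G_0$ and constants $a_0,a_1>0$,
\begin{equation}\label{sign}
\|a_{21}\|_\infty\le a_1,\qquad\text{and either $a_{21}\ge a_0$ or $a_{21}\le-a_0$ throughout }(0,T)\times\widetilde G_0\times\Omega .
\end{equation}
\item[(ii)] \textbf{Time regularity of order $\beta$.} If $\beta>0$, then almost surely
\begin{equation}\label{hold}
\|a_{21}(t)-a_{21}(s)\|_{L^\infty(G)}\le a_1|t-s|^\beta\qquad\text{for all }s,t\in[0,T].
\end{equation}
For $\beta=0$ nothing is required.
\end{itemize}
Under \eqref{sign}, in any dimension and for more general principal parts, \cite[Theorem 1.1]{EGR} bounds $\log\mathcal C_T$ by a multiple of
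\begin{equation}\label{old}
\begin{aligned}
&1+T+\frac1T+\sum_{m=1}^2\big(\|a_{mm}\|_\infty^{2/3}+\|B_{mm}\|_\infty^2\big)+\|a_{12}\|_\infty^{1/3}+\|B_{12}\|_\infty^{1/2}\\
&\qquad+T\sum_{1\le l\le m\le2}\big(\|a_{lm}\|_\infty+\|B_{lm}\|_\infty^2\big).
\end{aligned}
\end{equation}
The exponents $1/3$ and $1/2$ are also those of \cite{GT}. Our first result lowers them and removes the terms that grow with $T$.

\begin{thm}\label{upper}
Let $G=(0,1)$ and $0\le\beta\le1/4$. Assume \eqref{sign}. If $\beta>0$, assume also \eqref{hold} and $\nu_1\ne\nu_2$. Then $\mathcal C_T\le\exp(CM_\beta)$, where
\[
M_\beta=1+\frac1T+\sum_{m=1}^2\big(\|a_{mm}\|_\infty^{2/3}+\|B_{mm}\|_\infty^2\big)
+\|a_{12}\|_\infty^{\frac1{3+2\beta}}+\|B_{12}\|_\infty^{\frac1{2+2\beta}}
\]
and $C$ depends only on $\nu_1,\nu_2,\widetilde G_0,a_0,a_1$.
\end{thm}

The second result shows that both coupling exponents are optimal for every $\beta$. We say that the coefficients are \emph{of type $(j,A)$}, with $j\in\{0,1\}$, if they are real, deterministic and smooth on $\R\times\overline G$, if $a_{mm}=0$ and $B_{mm}=0$ for $m=1,2$, and if
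\[
\|a_{12}\|_\infty\le A,\ B_{12}=0\quad(j=0),\qquad\qquad a_{12}=0,\ \|B_{12}\|_\infty\le A\quad(j=1).
\]

\begin{thm}\label{lower}
Let $G=(0,1)$, $G\setminus\overline{G_0}\ne\emptyset$, $\nu_1\ne\nu_2$, $0\le\beta\le1/4$ and $\varepsilon>0$. There are $c,A_0>0$ such that, for $j\in\{0,1\}$ and $A\ge A_0$, some coefficients of type $(j,A)$ satisfy
\begin{equation}\label{near1}
|a_{21}-1|\le\varepsilon,\qquad|a_{21}(t,x)-a_{21}(s,x)|\le\varepsilon|t-s|^\beta
\end{equation}
and
\begin{equation}\label{low}
\mathcal C_T\ge T^{-1/2}\exp\Big(cA^{\frac1{3-j+2\beta}}\Big)\qquad\text{for every }T>0 .
\end{equation}
When $\beta=1/4$, one can take $a_{21}\equiv1$.
\end{thm}

To combine the two theorems, let $\mathcal C^*_T(A,B)$ be the supremum of $\mathcal C_T$ over all coefficients with $a_{mm}=B_{mm}=0$, $\|a_{12}\|_\infty\le A$ and $\|B_{12}\|_\infty\le B$ that satisfy (i)--(ii) with $a_0=1/2$, $a_1=2$ and a fixed $\widetilde G_0$. In the setting of Theorem \ref{lower}, for each fixed $T$,
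\[
\log\mathcal C_T^*(A,B)\asymp A^{\frac1{3+2\beta}}+B^{\frac1{2+2\beta}}\qquad\text{as }A+B\to\infty .
\]
Thus the exponents $1/3$ and $1/2$ cannot be lowered under the hypotheses of \cite{EGR} alone. They decrease to $2/7$ and $2/5$ as $\beta$ increases to $1/4$, and further regularity gives nothing more. To our knowledge, the exponents for $\beta>0$ are new for deterministic systems as well.

The same construction shows that the improvement needs the restrictions on the diffusivities and on the dimension.

\begin{thm}\label{nogain}
Let $G\setminus\overline{G_0}\ne\emptyset$. Suppose that $G=(0,1)$ and $\nu_1=\nu_2$, or that $N=2$ and $\nu_1,\nu_2>0$ are arbitrary. There are $c,A_0>0$ such that, for $j\in\{0,1\}$ and $A\ge A_0$, some coefficients of type $(j,A)$ with $a_{21}\equiv1$ satisfy
\[
\mathcal C_T\ge T^{-1/2}\exp\big(cA^{1/(3-j)}\big)\qquad\text{for every }T>0 .
\]
For $N=2$ they can be chosen independent of time.
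\end{thm}

The role of time regularity can be explained as follows. A time-periodic heat wave with diffusivity $\nu_m$ that decays like $e^{-nx}$ has time frequency $2\nu_mn^2$. For the two equations to resonate, $a_{21}$ must bridge the gap $2|\nu_1-\nu_2|n^2$. A $\beta$-H\"older coefficient can do so only with amplitude $n^{-2\beta}$. At $\beta=1/4$ the resonant interaction becomes as weak as the nonresonant one.

Several of our tools have a history. The upper bound uses a Volterra transformation whose kernel solves a wave equation, as in backstepping for systems with distinct diffusivities \cite{VK}. The local elimination of $k$ follows \cite{GT,EGR}. The examples pass from one mode to a faster decaying one on successive strips, as in \cite{Mesh} and in the constructions of Cohen and Pli\'s \cite[Section 13.6]{Hor}. In the latter, too, the error is made to vanish where the solution does. The use of decaying solutions to bound costs from below comes from \cite{DZZ}. The closest elliptic analogue that we know is due to Huang, Wang and Zheng \cite{HWZ}, who give decay estimates and a Meshkov-type example for certain fourth-order operators in the plane.

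\begin{rmk}
The lower bounds hold for the norm of $f$ alone, whatever $g_1$ and $g_2$ are. For deterministic coefficients, $\E f$ is a null control of the deterministic system whenever $(f,g_1,g_2)$ is one for \eqref{sys}. Hence all three theorems also hold for deterministic cascades with a single control.
\end{rmk}

\begin{rmk}
We make no claim about the optimality of the exponents of $a_{mm}$ and $B_{mm}$, about variable diffusivities, or about dimensions $N\ge3$.
\end{rmk}

Section \ref{s2} contains the Carleman estimate. In Section \ref{s3} we deduce an observability inequality and construct adjoint solutions with very small observation. The three theorems are proved in Section \ref{s4}.

\section{Global Carleman Estimates}\label{s2}

In this section and in Subsection \ref{s31}, the hypotheses of Theorem \ref{upper} hold and $(h,k;H,K)$ solves \eqref{adj}. We also assume that, for some $M\ge1$,
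\begin{equation}\label{M}
T=\frac1M,\quad\|a_{mm}\|_\infty\le M^{3/2},\quad\|B_{mm}\|_\infty\le M^{1/2},\quad
\|a_{12}\|_\infty\le M^{3+2\beta},\quad\|B_{12}\|_\infty\le M^{2+2\beta}.
\end{equation}
The constants $c,C>0$ depend only on $\nu_1,\nu_2,\widetilde G_0,a_0,a_1$.

\subsection{Preliminary Tools}

Let $J=(-5,6)$. Given $\lambda\ge1$ and a function $\sigma$ on $J$, set
\[
\tau(t)=\frac{\lambda T}{t(T-t)},\qquad\tau_0=\min\tau=4\lambda M,\qquad\theta=e^{\tau(t)\sigma(x)},\qquad
[u]_s^2=\E\int_0^T\!\!\int_J\theta^2\tau^{2s}u^2\,dx\,dt .
\]
We often use that $[u]_{s-r}\le\tau_0^{-r}[u]_s$ for $r\ge0$. The next lemma is the scalar Carleman estimate of \cite[Theorem 3.1]{BBEM}, in the form with shifted powers given in \cite[Lemma 2.3]{EGR}. We apply it on $J$, with observation set $(4,5)$ and large parameter $\lambda T$.

\begin{lm}\label{scalar}
There are $\lambda_0\ge1$ and $\sigma\in C^4(\overline J)$, with $\sigma\le-c$ on $J$ and $\sigma'\ge c$ on $[-5,4]$, such that the following holds for $T\le1$, $\lambda\ge\lambda_0$, $s\in\{0,3/2\}$ and $m\in\{1,2\}$. Let $F,\widetilde F\in L^2_{\mathcal F}(0,T;L^2(J))$, and let $(u,U)$ be a weak solution of
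\[
du+\nu_mu_{xx}\,dt=(F+\widetilde F_x)\,dt+U\,dW\ \text{ in }(0,T)\times J,\qquad u=0\ \text{ on }(0,T)\times\partial J,
\]
with $u=0$ for $x\in(4,5)$. Then
\[
[u]_{s+3/2}\le C\big([F]_s+[\widetilde F]_{s+1}+[U]_{s+1}\big).
\]
\end{lm}

From now on $\sigma$ is this function. Thus
\begin{equation}\label{wt}
\theta\le e^{-c\tau},\qquad\theta(t,x)\le e^{-c\tau(t)(x'-x)}\,\theta(t,x')\quad\text{for }-5\le x\le x'\le4 .
\end{equation}

We next define the transformation that removes the coupling $a_{21}$. Suppose that $\varkappa:=\sqrt{\nu_2/\nu_1}\ne1$. For $a\in L^\infty(\R)$ and $u\in L^2(\R)$ supported in $[-2,3]$, put
\[
r_a(x,x')=\frac1{2\sqrt{\nu_1\nu_2}}\int_{(x'+\varkappa x)/(1+\varkappa)}^{(x'-\varkappa x)/(1-\varkappa)}a(s)\,ds,
\]
\[
R_au(x)=\int_x^\infty r_a(x,x')u(x')\,dx',\qquad
\widetilde R_au(x)=-\int_x^\infty\partial_{x'}r_a(x,x')u(x')\,dx' .
\]

\begin{lm}\label{volt}
We have $R_au\in H^1(J)$, and for every $t\in(0,T)$,
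\begin{align}
\tau^2\|\theta R_au\|_{L^2(J)}+\tau\|\theta\widetilde R_au\|_{L^2(J)}&\le C\|a\|_\infty\|\theta u\|_{L^2(J)},\label{v1}\\
\|\theta R_au\|_{L^2(-5,-3)}&\le Ce^{-c\tau}\|a\|_\infty\|\theta u\|_{L^2(J)}.\label{v2}
\end{align}
If moreover $u\in H^1(\R)$, then in the sense of distributions
\begin{equation}\label{v3}
\nu_1(R_au)_{xx}-\nu_2\widetilde R_a(u_x)=au .
\end{equation}
\end{lm}

\begin{proof}
The limits of integration in $r_a$ differ by $2\varkappa(x'-x)/(1-\varkappa^2)$. Hence $|r_a|\le C\|a\|_\infty|x'-x|$ and $|\nabla r_a|\le C\|a\|_\infty$. This gives $R_au\in H^1(J)$. Estimate \eqref{v1} follows from \eqref{wt} and Young's convolution inequality. Estimate \eqref{v2} follows from \eqref{wt}, because there $x'-x\ge1$.

For smooth $a$, we have $\nu_1\partial_x^2r_a=\nu_2\partial_{x'}^2r_a$. On the diagonal $x'=x$,
\[
r_a=0,\qquad\partial_{x'}r_a=-\partial_xr_a=\frac{a(x)}{\nu_1-\nu_2}.
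\]
Differentiation and integration by parts give, respectively,
\[
(R_au)_{xx}=\frac{au}{\nu_1-\nu_2}+\int_x^\infty\partial_x^2r_a\,u\,dx',\qquad
\widetilde R_a(u_x)=\frac{au}{\nu_1-\nu_2}+\int_x^\infty\partial_{x'}^2r_a\,u\,dx'.
\]
This proves \eqref{v3} for smooth $a$. In general we mollify $a$. Then $a$, $r_a$ and $\partial_{x'}r_a$ are approximated boundedly and almost everywhere, so \eqref{v3} passes to the limit.
\end{proof}

The last tool bounds $k$ in the control region. Fix an interval $G_1=(x_1,x_2)\Subset\widetilde G_0$.

\begin{lm}\label{local}
For every $\lambda\ge1$, we have $\E\int_0^T\!\int_{G_1}\tau^{-4}k^2\,dx\,dt\le C\Ob^2$.
\end{lm}

\begin{proof}
Take $\zeta_0\in C_c^\infty(\widetilde G_0;[0,1])$ equal to $1$ on $G_1$, and let $\zeta=\zeta_0/\tau$. Then $\zeta$ vanishes at $t=0$ and $t=T$, and $\zeta\le1/M$. By \eqref{M},
\begin{equation}\label{zeta}
|\zeta_t|+|\zeta_x|+\zeta^2|a_{mm}|+\zeta|B_{mm}|+\zeta^4|a_{12}|+\zeta^3|B_{12}|\le C .
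\end{equation}
Write $\|\cdot\|$ for the norm of $L^2(\Omega\times Q)$, and let $Y=\|\zeta^2k\|$. Apply It\^o's formula to $\zeta^2h^2$ and to $\zeta^6k^2$. The terms in $H^2$ and $K^2$ have the favourable sign, so \eqref{zeta} yields
\[
\|\zeta h_x\|^2\le C\Ob\,(\Ob+\|\zeta h_x\|+Y),\qquad
\|\zeta^3k_x\|^2\le C(\Ob+Y)(Y+\|\zeta^3k_x\|).
\]
Therefore $\|\zeta h_x\|\le C\Ob^{1/2}(\Ob+Y)^{1/2}$ and $\|\zeta^3k_x\|\le C(\Ob+Y)$. It\^o's formula for $\zeta^4hk$ gives
\begin{align*}
\E\iint_Qa_{21}\zeta^4k^2\,dx\,dt=\E\iint_Q\Big[&4\zeta^3\zeta_thk+(\nu_1h_x-B_{11}h)(\zeta^4k)_x
+(\nu_2k_x-B_{12}h-B_{22}k)(\zeta^4h)_x\\
&-\zeta^4(a_{11}+a_{22})hk-\zeta^4a_{12}h^2+\zeta^4HK\Big]\,dx\,dt .
\end{align*}
By \eqref{sign} and \eqref{zeta},
\[
a_0Y^2\le C(\Ob+\|\zeta h_x\|)(\Ob+Y+\|\zeta^3k_x\|)\le C\Ob^{1/2}(\Ob+Y)^{3/2}.
\]
Hence $Y\le C\Ob$.
\end{proof}

\subsection{The Carleman Inequality for the Cascade}

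\begin{thm}\label{carl}
There is $\lambda\ge\lambda_0$, depending only on $\nu_1,\nu_2,\widetilde G_0,a_0,a_1$, such that
\begin{equation}\label{carleq}
\E\iint_Q\theta^2\big(\tau_0^{4\beta}\tau^6h^2+\tau^3k^2\big)\,dx\,dt\le C\Ob^2 .
\end{equation}
\end{thm}

\begin{proof}
The proof has three steps. The constants do not depend on $\lambda\ge\lambda_0$.

\medskip\noindent\textbf{Step 1. Reflection and localization.}
Extend $h,k,H,K$ and the $B_{lm}$ as odd $2$-periodic functions of $x$, and the $a_{lm}$ as even $2$-periodic functions. The equations in \eqref{adj} then hold weakly on $\R$, since the odd periodization of a test function belongs to $H_0^1(0,1)$.

Choose $\eta\in C_c^\infty(x_1-2,x_2+2)$ equal to $1$ on $[x_2-2,x_1+2]\supset G$. Then $\supp\eta\subset(-2,3)$. The functions $\hat h=\eta h$ and $\hat k=\eta k$ satisfy
\begin{equation}\label{cut}
\begin{aligned}
d\hat h+\nu_1\hat h_{xx}\,dt&=(-a_{21}\hat k+F_1+\partial_x\widetilde F_1)\,dt+\eta H\,dW,\\
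d\hat k+\nu_2\hat k_{xx}\,dt&=(F_2+\partial_x\widetilde F_2)\,dt+\eta K\,dW,
\end{aligned}
\end{equation}
where
\begin{align*}
F_1&=-a_{11}\hat h-\eta'B_{11}h-\nu_1\eta''h,&\widetilde F_1&=B_{11}\hat h+2\nu_1\eta'h,\\
F_2&=-a_{12}\hat h-a_{22}\hat k-\eta'(B_{12}h+B_{22}k)-\nu_2\eta''k,&
\widetilde F_2&=B_{12}\hat h+B_{22}\hat k+2\nu_2\eta'k .
\end{align*}
Define the finite quantities
\[
X=\tau_0^{2\beta}[\hat h]_3+[\hat k]_{3/2},\qquad
S_1=\tau_0^{2\beta}\big([F_1]_{3/2}+[\widetilde F_1]_{5/2}\big),\qquad
S_2=[F_2]_0+[\widetilde F_2]_1 .
\]
The terms containing $\eta'$ or $\eta''$ are supported in $\overline{G_1}\pm2$, and their coefficients are bounded by $C\tau^3$. Since $\theta\le e^{-c\tau}$ absorbs every fixed power of $\tau$, Lemma \ref{local} shows that they contribute at most $C\Ob$ to $S_1+S_2$. Likewise, all the weighted norms of $\eta H$ and $\eta K$ that occur below are at most $C\Ob$.

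For the other terms we use \eqref{M} and the inequality $M^r\le\lambda^{-1/2}\tau_0^r$, valid for $r\ge1/2$. It gives
\begin{gather*}
[a_{11}\hat h]_{3/2}+[B_{11}\hat h]_{5/2}\le2\lambda^{-1/2}[\hat h]_3,\qquad
[a_{22}\hat k]_0+[B_{22}\hat k]_1\le2\lambda^{-1/2}[\hat k]_{3/2},\\
[a_{12}\hat h]_0+[B_{12}\hat h]_1\le2\lambda^{-1/2}\tau_0^{2\beta}[\hat h]_3 .
\end{gather*}
Together with Lemma \ref{scalar} for $\hat k$, with $s=0$, this yields
\begin{equation}\label{S}
S_1+S_2\le C\lambda^{-1/2}X+C\Ob,\qquad[\hat k]_{3/2}\le C(S_2+\Ob).
\end{equation}

\medskip\noindent\textbf{Step 2. Removal of the cascade coupling.}
We claim that
\begin{equation}\label{claim}
\tau_0^{2\beta}[\hat h]_3\le C\big(S_1+S_2+[\hat k]_{3/2}+\Ob\big).
\end{equation}
For $\beta=0$ this is Lemma \ref{scalar} for $\hat h$, with $s=3/2$. For $\beta>0$, introduce the adapted average
\[
a^\sharp(t)=\tau_0^2\int_{t-\tau_0^{-2}}^ta_{21}(\max\{s,0\})\,ds .
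\]
By \eqref{sign} and \eqref{hold},
\begin{equation}\label{sharp}
|a^\sharp|\le a_1,\qquad|a^\sharp-a_{21}|\le a_1\tau_0^{-2\beta},\qquad|\partial_ta^\sharp|\le a_1\tau_0^{2-2\beta}.
\end{equation}
Write $R=R_{a^\sharp(t)}$ and $\widetilde R=\widetilde R_{a^\sharp(t)}$. For $\varphi\in C_c^\infty(J)$, the process $R^*\varphi$ is adapted and Lipschitz in time with values in $H^1(J)$. We may therefore pair it with the equation for $\hat k$ by It\^o's product rule. Using \eqref{v3}, we obtain
\[
d(R\hat k)+\nu_1(R\hat k)_{xx}\,dt=\big(a^\sharp\hat k+R_{\partial_ta^\sharp}\hat k+RF_2+\widetilde R\widetilde F_2\big)\,dt+R(\eta K)\,dW .
\]
Let $\eta_1$ be smooth, equal to $0$ for $x\le-4$ and to $1$ for $x\ge-3$. The process $w=\hat h+\eta_1R\hat k$ is supported in $[-4,3]$ and solves
\[
dw+\nu_1w_{xx}\,dt=(F+\widetilde F_x)\,dt+\big(\eta H+\eta_1R(\eta K)\big)\,dW,
\]
where $\widetilde F=\widetilde F_1+2\nu_1\eta_1'R\hat k$ and
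\[
F=F_1+(a^\sharp-a_{21})\hat k+\eta_1\big(R_{\partial_ta^\sharp}\hat k+RF_2+\widetilde R\widetilde F_2\big)-\nu_1\eta_1''R\hat k .
\]
From \eqref{v1}, \eqref{v2} and \eqref{sharp},
\begin{align*}
[(a^\sharp-a_{21})\hat k]_{3/2}+[R_{\partial_ta^\sharp}\hat k]_{3/2}&\le C\tau_0^{-2\beta}[\hat k]_{3/2},\\
[RF_2]_{3/2}+[\widetilde R\widetilde F_2]_{3/2}&\le C\tau_0^{-1/2}S_2,\\
[\eta_1''R\hat k]_{3/2}+[\eta_1'R\hat k]_{5/2}+[R\hat k]_3&\le C[\hat k]_1\le C\tau_0^{-1/2}[\hat k]_{3/2}.
\end{align*}
Apply Lemma \ref{scalar} to $w$ with $s=3/2$, use $[\hat h]_3\le[w]_3+C[R\hat k]_3$, and multiply by $\tau_0^{2\beta}$. Since $2\beta\le1/2$, we obtain \eqref{claim}.

\medskip\noindent\textbf{Step 3. Absorption.}
By \eqref{S} and \eqref{claim}, $X\le C\lambda^{-1/2}X+C\Ob$. Fix $\lambda\ge\lambda_0$ with $C\lambda^{-1/2}\le1/2$. Since $\eta=1$ on $G$, inequality \eqref{carleq} follows.
\end{proof}

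\begin{rmk}
Condition \eqref{hold} is uniform on $\Omega$, so it excludes $a_{21}=2+\sin W(t)$. However, Theorems \ref{carl} and \ref{upper} remain true with $\beta=1/4$ if \eqref{hold} is replaced by $da_{21}=\alpha_1\,dt+\alpha_2\,dW$, with $\alpha_1,\alpha_2$ adapted and bounded by $a_1$. Indeed, take $a^\sharp=a_{21}$ in Step 2. The term $R_{\partial_ta^\sharp}\hat k$ becomes $R_{\alpha_1}\hat k+R_{\alpha_2}(\eta K)$, and the noise term of $w$ acquires $\eta_1R_{\alpha_2}\hat k$. By \eqref{v1}, $[R_{\alpha_1}\hat k]_{3/2}+[R_{\alpha_2}\hat k]_{5/2}\le C\tau_0^{-1}[\hat k]_{3/2}$, so \eqref{claim} still holds.
\end{rmk}

\section{Observability Results}\label{s3}

\subsection{The Observability Inequality}\label{s31}

\begin{prop}\label{obsprop}
Under the hypotheses of Theorem \ref{upper} and \eqref{M}, every solution of \eqref{adj} satisfies
$\|(h(0),k(0))\|_{L^2(G)^2}\le e^{CM}\Ob$.
\end{prop}

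\begin{proof}
On $(T/4,3T/4)$ we have $1\le\tau\le CM$. Hence \eqref{carleq} gives
\begin{equation}\label{mid}
\E\int_{T/4}^{3T/4}\!\!\int_G(h^2+k^2)\,dx\,dt\le e^{CM}\Ob^2 .
\end{equation}
We use the rescaled energy $\mathcal E(t)=\E\int_G(h^2+M^{-4}k^2)\,dx$. Apply It\^o's formula, absorb the gradients by Young's inequality, and drop the terms in $H^2$ and $K^2$. By \eqref{M},
\[
-\mathcal E'\le C\Big(\sum_{m=1}^2\big(\|a_{mm}\|_\infty+\|B_{mm}\|_\infty^2\big)+M^2a_1+M^{-2}\|a_{12}\|_\infty+M^{-4}\|B_{12}\|_\infty^2\Big)\mathcal E\le CM^2\mathcal E .
\]
Since $T=1/M$, we get $\mathcal E(0)\le e^{CM}\mathcal E(t)$ for $t\le T$. Integrate over $(T/4,3T/4)$ and use \eqref{mid}. The remaining powers of $M$ are absorbed into $e^{CM}$.
\end{proof}

\subsection{Solutions with Small Observation}

In this subsection all functions are deterministic, and the constants depend only on $\nu_1,\nu_2$. We write
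\[
P_m=\partial_t-\nu_m\Delta,\qquad\LL=P_1P_2,\qquad D_0=\mathrm{Id},\qquad D_1=\dv .
\]
The argument of $D_j$ is a scalar if $j=0$ and a vector field if $j=1$.

\begin{prop}\label{ex}
Let $N\in\{1,2\}$ and $j\in\{0,1\}$. There is an even integer $n_0$ with the following property. Let $n_0\le n_1\le n_2$ be even integers, and let $\mathcal G\subset\R^N$ be a bounded smooth domain containing $\{|x|<2n_2\}$. Then there are real $h,k,a,q$, smooth on $\R\times\overline{\mathcal G}$, such that
\begin{gather}
P_1h=ak,\qquad P_2k=D_j(qh),\qquad h=k=0\ \text{ on }\R\times\partial\mathcal G,\label{model}\\
\|h(0,\cdot)\|_{L^2(\mathcal G)}\ge c,\qquad|h|\le Ce^{-n_2^2/2}\ \text{ for }|x|\ge n_2 .\label{small}
\end{gather}
In addition:
\begin{itemize}
\item[(a)] If $N=1$ and $\nu_1\ne\nu_2$, then $|q|\le Cn_1n_2^{2-j}$ and $|a-1|+n_2^{-2}|a_t|\le C/n_1$. If also $n_1=n_2$, then $a\equiv1$.
\item[(b)] If $N=1$ and $\nu_1=\nu_2$, or if $N=2$, then $|q|\le Cn_2^{2-j}$ and $a\equiv1$. For $N=2$ all four functions are independent of $t$.
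\end{itemize}
\end{prop}

The solution will follow the Gaussian $\rho(x)=e^{-|x|^2/2}$. We construct it on the strips $\Pi_n=\R\times\{n\le|x|\le n+1\}$. For a smooth function $u$ on $\Pi_n$, the notation $u=O_n(\kappa)$ means that
\[
|\partial_t^l\partial_x^\alpha u|\le C_{l,\alpha}\,\kappa\,n^{2l+|\alpha|}\qquad\text{for all }l,\alpha,
\]
with constants independent of $n,n_1,n_2,\mathcal G$. The symbol $O(\cdot)$ denotes a pointwise bound only. Note that $|\partial_x^\alpha\rho^{\pm1}|\le C_\alpha n^{|\alpha|}\rho^{\pm1}$ on $\Pi_n$.

A real oscillating function has many zeros, so we cannot simply divide an error by it. The next lemma first corrects the error along the simple zeros.

\begin{lm}\label{div}
Let $h=\rho\,O_n(1)$ and $F=\rho\,O_n(\kappa)$ be real on $\Pi_n$, with $\kappa\le n^{4-j}$ and $\LL h=D_jF$. Suppose that
\begin{equation}\label{nondeg}
|h|+n^{-1}|\nabla h|\ge c\rho\qquad\text{on }\supp F .
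\end{equation}
Then there are real smooth $\tilde h,q$ on $\Pi_n$ such that
\[
\LL\tilde h=D_j(q\tilde h),\qquad|\tilde h|\le2|h|,\qquad|q|\le C\kappa,
\]
and $\tilde h=h$, $q=0$ outside $\supp F$. If $h$ and $F$ are independent of $t$, so are $\tilde h$ and $q$.

The same conclusion, with $q$ bounded, holds on $\R\times\{|x|\le n_0\}$ if $h$, $F$ and each of their derivatives are bounded there and $|h|+|\nabla h|\ge c$ on $\supp F$.
\end{lm}

\begin{proof}
Put $u=h/\rho=O_n(1)$ and $\Gamma=24\nu_1\nu_2|\nabla u|^4+n^4u^4$. By \eqref{nondeg}, $\Gamma\ge cn^4$ on $\supp F$. Thus $F/\Gamma$, extended by zero, is smooth and equals $\rho\,O_n(\kappa n^{-4})$. Fix $\Psi_0\in C_c^\infty(\R)$ with $\Psi_0(s)=s^4$ near $0$. For $0<\delta\le1$, set
\[
\Psi(s)=\delta^4\Psi_0(s/\delta),\qquad w=\Psi(u)\,F/\Gamma .
\]
The functions $\Psi(s)/s$ and $\Psi'(s)/s$ are smooth and bounded by $C\delta^2$. Hence $D_jw=\ell h$, where $\ell$ is smooth and $|\ell|\le C\delta^2\kappa n^{j-4}\le C\delta^2$. Fix $\delta$, independently of $n$, so that $|\ell|\le1/2$.

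Since $\LL=\nu_1\nu_2\Delta^2-(\nu_1+\nu_2)\partial_t\Delta+\partial_t^2$, the chain rule gives
\[
\LL w=\sum_{l=0}^4\Psi^{(l)}(u)\,w_l,\qquad w_l=\rho\,O_n(\kappa),\qquad w_4=\nu_1\nu_2|\nabla u|^4F/\Gamma .
\]
Therefore
\[
F-\LL w=n^4u^4F/\Gamma+\big(24-\Psi^{(4)}(u)\big)w_4-\sum_{l=0}^3\Psi^{(l)}(u)\,w_l .
\]
The functions $(24-\Psi^{(4)}(s))/s$ and $\Psi^{(l)}(s)/s$, $l\le3$, are smooth and bounded. It follows that $F-\LL w=hq_0$, with $q_0$ smooth and $|q_0|\le C\kappa$. Take $\tilde h=h-D_jw=(1-\ell)h$ and $q=q_0/(1-\ell)$. The last assertion is proved by the same formulas, with $n$, $\kappa$ and $\rho$ replaced by $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ex}]
Except in Step 3, we take $a=1$ and $k=P_1h$. The equations in \eqref{model} then reduce to $\LL h=D_j(qh)$. On each strip, the error $F$ will vanish near the edges, where $h$ will agree with the exact solution used on the adjacent strip. The pieces produced by Lemma \ref{div} therefore fit together smoothly. The even integer $n_0\ge8$ is chosen so large that the terms $O(1/n)$ below do not affect \eqref{nondeg}.

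Fix a smooth function $b:\R\to[0,1]$, affine near $0$, such that
\[
b=0\text{ on }(-\infty,-\tfrac14],\quad b=1\text{ on }[\tfrac14,\infty),\quad b(0)=\tfrac12,\quad
|b(\xi)-\tfrac12|\ge|\xi|\text{ for }|\xi|\le\tfrac12 .
\]
A narrow even mollification of $\min\{1,\max\{0,\frac12+4\xi\}\}$ has these properties. Since $|(1+e^{-s})^{-1}-\frac12|\le|s|/4$, we have
\begin{equation}\label{b}
1-b(\xi)\ne b(\xi)e^{-N\xi}\qquad\text{for }0<|\xi|\le\tfrac12,\quad N=1,2 .
\end{equation}

Steps 1--5 treat $N=1$. If $\nu_1=\nu_2$, we take $n_1=n_2$. We work on $x\ge0$. On $[-n_2,0]$ the functions are defined by parity: $h,k,a$ are even and $q(t,-x)=(-1)^jq(t,x)$. With $\mu=1+\ii$, define the modes
\[
E_{m,n}(t,x)=\exp\big(-\mu(nx-n^2/2)+2\ii\nu_mn^2t\big).
\]
They satisfy $|E_{m,n}|=\rho\,e^{(x-n)^2/2}$, so $E_{m,n}$ and $E_{m,n+1}$ are $\rho\,O_n(1)$ on $\Pi_n$. For any amplitude $A(t,x)$,
\begin{equation}\label{amp}
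P_m(AE_{m,n})=(A_t-\nu_mA_{xx}+2\nu_m\mu nA_x)E_{m,n}.
\end{equation}
To a sum $Z=\sum_lA_lE_l$ of modes, with $\partial_xE_l=\mu_lE_l$, we associate
\[
h_Z=\re\partial_x^j\sum_l\mu_l^{-j}A_lE_l,\qquad F_Z=\re\sum_l\mu_l^{-j}\LL(A_lE_l).
\]
Then $\LL h_Z=D_jF_Z$. Where the amplitudes are locally constant, $h_Z=\re Z$ and $F_Z=0$. Suppose that the modes have second index $n$ or $n+1$, and that the amplitudes and their $x$-derivatives are bounded. Then on $\Pi_n$,
\[
h_Z=\re Z+O(\rho/n),\qquad n^{-1}\partial_xh_Z=-\re(\mu Z)+O(\rho/n).
\]
Since $|\re Z|+|\re(\mu Z)|\ge|Z|/2$, condition \eqref{nondeg} holds for large $n$ as soon as $|Z|\ge c\rho$ on $\supp F_Z$.

\medskip\noindent\textbf{Step 1. Exchange of modes with $a=1$, for $n_0\le n<n_1$.}
Let $(m,m')=(1,2)$ if $n$ is even and $(m,m')=(2,1)$ if $n$ is odd. On $\Pi_n$ we pass from $\re E_{m,n}$ to $\re E_{m',n+1}$. With $\xi=x-n-\frac12$,
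\[
E_{m',n+1}/E_{m,n}=e^{-\mu\xi+\ii\omega_nt},\qquad\omega_n=2\nu_{m'}(n+1)^2-2\nu_mn^2 .
\]
If $\nu_1\ne\nu_2$, then $|\omega_n|\asymp n^2$ for large $n$. In that case set $s(t)=\omega_n^{-1}s_0(\omega_nt)$, where $s_0$ is a fixed smooth $2\pi$-periodic function with $s_0'=1$ near $\pi$. If $\nu_1=\nu_2$, set $s=0$. With $b=b(\xi)$, define
\[
Z=\big(1-b+2\nu_m\mu n\,s\,b'\big)E_{m,n}+\big(b-2\nu_{m'}\mu(n+1)\,s\,b'\big)E_{m',n+1}.
\]
As $ns=O_n(1/n)$, we have $Z/E_{m,n}=1-b+be^{-\mu\xi+\ii\omega_nt}+O(1/n)$. By \eqref{b}, the main term vanishes only when $(\xi,\omega_nt)$ is the point $(0,\pi)$ of $[-\frac12,\frac12]\times(\R/2\pi\mathbb Z)$.

We check that $F_Z=0$ on a fixed neighbourhood of this point. If $\nu_1\ne\nu_2$, then $b''=0$ and $s'=1$ there. By \eqref{amp}, the first term of $Z$ is then annihilated by $P_m$ and the second by $P_{m'}$. If $\nu_1=\nu_2$, then for $A=A(x)$,
\begin{equation}\label{double}
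\LL(AE_{m,n})=\nu_1^2E_{m,n}(\partial_x-2\mu n)^2A_{xx},
\end{equation}
which vanishes where $A$ is affine. In both cases, compactness gives $|Z|\ge c\rho$ on $\supp F_Z$.

By \eqref{amp}, $F_Z=\rho\,O_n(n^{3-j})$. For $\nu_1=\nu_2$, formula \eqref{double} improves this to $\rho\,O_n(n^{2-j})$. Lemma \ref{div} gives a solution on $\Pi_n$ with
\[
|q|\le Cn^{3-j}\le Cn_1n_2^{2-j}\quad(\nu_1\ne\nu_2),\qquad\qquad|q|\le Cn_2^{2-j}\quad(\nu_1=\nu_2).
\]

\medskip\noindent\textbf{Step 2. Exchange of the small mode, for $n_1\le n<n_2$.}
Here $\nu_1\ne\nu_2$. Put
\[
\gamma_{n_1}=0,\qquad\gamma_n=\frac{n_1}{4n}\quad(n>n_1),\qquad Z_n=E_{1,n}+\gamma_nE_{2,n}.
\]
We pass from $\re Z_n$ to $\re Z_{n+1}$, changing one mode in each half of $\Pi_n$. For $x\le n+\frac12$, take $b_1=b(2(x-n-\frac14))$ and
\[
Z=E_{1,n}+(1-b_1)\gamma_nE_{2,n}+b_1\gamma_{n+1}E_{2,n+1}.
\]
Then $|Z|\ge(1-\frac14e^{1/2})|E_{1,n}|\ge\rho/2$, and \eqref{amp} gives $F_Z=\rho\,O_n(n_1n^{2-j})$. Lemma \ref{div} provides a solution with $|q|\le Cn_1n_2^{2-j}$. Near $x=n+\frac12$ it equals $\re(E_{1,n}+\gamma_{n+1}E_{2,n+1})$.

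\medskip\noindent\textbf{Step 3. Exchange of the large mode by means of $a$, for $n_1\le n<n_2$.}
For $n+\frac12\le x\le n+1$, we set $q=0$ and keep
\[
k=P_1\re(\gamma_{n+1}E_{2,n+1})=\kappa_nv,\qquad v=\re(\ii E_{2,n+1}),\qquad\kappa_n=\tfrac12(\nu_2-\nu_1)n_1(n+1).
\]
Thus $P_2k=0$ and $|v|+n^{-1}|v_x|\ge c\rho$. With $b_2=b(2(x-n-\frac34))$, define
\[
u=\re\big((1-b_2)E_{1,n}+b_2E_{1,n+1}\big),\qquad p=\frac{P_1u}{2\nu_1v_x^2+n^2v^2}.
\]
By \eqref{amp}, $P_1u=\rho\,O_n(n)$, so $p=\rho^{-1}O_n(1/n)$. Moreover, $p$ vanishes near both edges of this half-strip. A direct computation gives
\[
P_1(u+pv^2)=rv,\qquad r=n^2pv+vP_1p+2pP_1v-4\nu_1p_xv_x=O_n(n).
\]
Set $h=u+pv^2+\gamma_{n+1}\re E_{2,n+1}$ and $a=1+r/\kappa_n$. Then $P_1h=ak$ and $a-1=O_n(1/n_1)$. This gives the bounds on $a$ in (a). Near $x=n+1$ we have $h=\re Z_{n+1}$ and $k=P_1h$.

\medskip\noindent\textbf{Step 4. The boundary condition.}
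Let $n=n_2$, and let $L\ge2n$ be the right endpoint of $\mathcal G$. For $n\le x\le L$, take
\[
Z(t,x)=Z_n(t,x)-b(x-n-\tfrac12)\,Z_n(t,2L-x).
\]
The reflected modes are annihilated by $\LL$ and have $\mu_l=\mu n$. On $\Pi_n$ they are $\rho\,O_n(e^{-2n})$, while $|Z_n|\ge\frac34\rho$. Hence $h_Z$ satisfies \eqref{nondeg} and $F_Z=\rho\,O_n(1)$. Lemma \ref{div} gives $|q|\le C$ on $\Pi_n$.

For $x\ge n+1$ we have $q=0$ and $h=\re\big(Z_n(t,x)-Z_n(t,2L-x)\big)$. This function is odd about $L$, so $h$ and $k=P_1h$ vanish at $L$. Since $|E_{m,n}|\le e^{-n^2/2}$ for $x\ge n$, the second estimate in \eqref{small} holds. The left endpoint is treated in the same way.

\medskip\noindent\textbf{Step 5. The centre.}
Let $\omega=2\nu_1n_0^2$, and let $\phi_0$ be the even solution of
\[
(\ii\omega-\nu_1\partial_x^2)(\ii\omega-\nu_2\partial_x^2)\phi_0=0,\qquad\phi_0(0)=1,\quad\phi_0''(0)=-\ii .
\]
Near $0$, its argument is $-x^2/2+O(x^4)$. The function $E_{1,n_0}(0,x)$ has argument $-(n_0x-n_0^2/2)$, which is below $-4\pi$ at $x=n_0-1$. Both arguments decrease for $x>0$ in these ranges. For small $\delta>0$, we can therefore choose a smooth $\phi=\varrho e^{-\ii\vartheta}$ on $[0,n_0]$, with $\varrho>0$ and $\vartheta'>0$ on $(0,n_0]$, such that
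\[
\phi=\phi_0\ \text{ on }[0,\delta],\qquad\phi=E_{1,n_0}(0,\cdot)\ \text{ on }[n_0-1,n_0],\qquad\vartheta(n_0-1)-\vartheta(\delta)>2\pi .
\]
The numbers $\int\psi e^{-\ii\vartheta}dx$, with $0\le\psi\in C_c^\infty(\delta,n_0-1)$, form a dense convex subset of $\mathbb C$, hence all of $\mathbb C$. After adding such a $\psi$ to $\varrho$, we may thus assume that
\[
\Phi(x):=\int_0^x\phi=-(\mu n_0)^{-1}\phi(x)\qquad\text{on }[n_0-1,n_0].
\]
Extend $\phi$ evenly and let $h=\re(e^{\ii\omega t}\phi)$. Put $F=\LL h$ if $j=0$, and $F=\LL\re(e^{\ii\omega t}\Phi)$ if $j=1$. Then $\LL h=D_jF$, and $F$ is supported in $\{\delta\le|x|\le n_0-1\}$. For $j=1$, this uses that $F$ is both odd and constant in $x$ on $[-\delta,\delta]$.

Since $\im(\phi'/\phi)\ne0$ for $x\ne0$, we have $|h|+|h_x|\ge c$ on $\supp F$. The last part of Lemma \ref{div} gives a solution with $|q|\le C$. It equals $\re E_{1,n_0}$ near $x=n_0$, and $\re(e^{\ii\omega t}\phi_0)$ for $|x|<\delta$. This yields the first estimate in \eqref{small} and completes the case $N=1$.

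\medskip\noindent\textbf{Step 6. The planar case.}
We use polar coordinates $(r,\vartheta)$ and functions independent of $t$, on which $\LL=\nu_1\nu_2\Delta^2$. The modes are the harmonic functions
\[
E_n=e^{-n^2/2}(n/r)^{n^2}e^{\ii n^2\vartheta},\qquad|E_n|=\rho\,e^{(r-n)^2+O(1/n)}\quad\text{for }|r-n|\le1 .
\]
For $n_0\le n<n_2$, put $\xi=\frac{r^2-n^2}{2n+1}-\frac12$. On $\Pi_n$ we have $|\xi|\le\frac12$, the derivatives of $\xi$ are bounded, $E_n$ and $E_{n+1}$ are $\rho\,O_n(1)$, and $|E_{n+1}/E_n|=e^{-2\xi}+O(1/n)$. With $b=b(\xi)$, set
\[
Z=(1-b)E_n+bE_{n+1},\qquad h=\re Z,\qquad v=\im\Big(\frac{(1-b)E_n}{n^2}+\frac{bE_{n+1}}{(n+1)^2}\Big).
\]
Then $h=\partial_\vartheta v$. Take $F=\LL h$ if $j=0$, and $F=x^\perp\LL v$ if $j=1$, where $x^\perp=(-x_2,x_1)$. Since $\partial_\vartheta=\dv(x^\perp\,\cdot)$ commutes with $\Delta$, we have $\LL h=D_jF$.

When $E$ is harmonic, $\Delta^2(bE)$ contains at most two derivatives of $E$. Hence $F=\rho\,O_n(n^{2-j})$. Also $\Delta^2(r^2E)=0$, so $F$ vanishes for $\xi$ in a fixed neighbourhood of $0$. By \eqref{b}, $|Z|\ge c\rho$ on $\supp F$. As $n^{-2}\partial_\vartheta h=-\im Z+O(\rho/n)$, condition \eqref{nondeg} holds. Lemma \ref{div} gives $|q|\le Cn^{2-j}$.

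For $r\le n_0$, take $h=\phi(r)\cos(n_0^2\vartheta)$ and $v=n_0^{-2}\phi(r)\sin(n_0^2\vartheta)$. Here $\phi$ is smooth and positive for $r>0$, equal to $r^{n_0^2}$ for $r\le1$ and to $|E_{n_0}|$ for $r\ge n_0-1$. Define $F$ as above. It is supported in $\{1\le r\le n_0-1\}$, where $|h|+|\nabla h|\ge c$. The last part of Lemma \ref{div} applies. It leaves $h$ unchanged for $r<1$, which gives the first estimate in \eqref{small}.

Finally, let $n=n_2$, and let $U$ be the harmonic function in $\mathcal G$ equal to $\re E_n$ on $\partial\mathcal G$. By the maximum principle, $|U|\le2^{-n^2}e^{-n^2/2}$. Interior estimates then give $U=\rho\,O_n(n^{-4})$ on $\Pi_n$. For $r\ge n$, take $h=\re E_n-b(r-n-\frac12)U$. Put $F=\LL h$ if $j=0$, and $F=\nu_1\nu_2\nabla\Delta h$ if $j=1$. Then $F=\rho\,O_n(1)$ is supported inside $\Pi_n$, and \eqref{nondeg} holds. Lemma \ref{div} gives $|q|\le C$. For $r\ge n+1$, the function $h=\re E_n-U$ is harmonic and vanishes on $\partial\mathcal G$, and $k=-\nu_1\Delta h=0$. The second estimate in \eqref{small} follows from $|E_n|\le e^{-n^2/2}$ for $r\ge n$.
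\end{proof}

\section{Proofs of the Main Results}\label{s4}

We start with the upper bound.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $M=M_\beta$ and $T'=1/M$, so that $T'\le\min\{1,T\}$. On $(0,T')$ the coefficients satisfy \eqref{M}. Proposition \ref{obsprop} and \eqref{obs} give $\mathcal C_{T'}\le e^{CM}$. A null control on $(0,T')$, extended by zero, is a null control on $(0,T)$. Hence $\mathcal C_T\le e^{CM}$.
\end{proof}

The lower bounds follow by rescaling the solutions of Proposition \ref{ex}.

\begin{proof}[Proof of Theorems \ref{lower} and \ref{nogain}]
Choose a ball $\{|x-x_*|<r_*\}\subset G\setminus\overline{G_0}$. Constants may now depend also on $G$ and $r_*$, but not on $T$. For a large even integer $n_2$, put $\Lambda=2n_2/r_*$ and $\mathcal G=\Lambda(G-x_*)$. Let $h,k,a,q$ be given by Proposition \ref{ex}, with $n_1$ chosen below. For a function $u$ on $\R\times\mathcal G$, write
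\[
u^\Lambda(t,x)=u(-\Lambda^2t,\Lambda(x-x_*)).
\]
Define
\[
a_{21}=a^\Lambda,\qquad a_{12}=\Lambda^4q^\Lambda\ \text{ if }j=0,\qquad B_{12}=-\Lambda^3q^\Lambda\ \text{ if }j=1,
\]
and set the remaining coefficients to zero. By \eqref{model}, $(h^\Lambda,\Lambda^2k^\Lambda;0,0)$ solves \eqref{adj} for every $T>0$.

Let $(f,g_1,g_2)$ be any null control for $y_0=h^\Lambda(0)/\|h^\Lambda(0)\|_{L^2(G)}$ and $z_0=0$. Since $H=K=0$, the duality identity between \eqref{sys} and \eqref{adj} reads
\[
0=\|h^\Lambda(0)\|_{L^2(G)}+\E\iint_{Q_0}fh^\Lambda\,dx\,dt .
\]
By \eqref{small}, this implies $c\Lambda^{-N/2}\le CT^{1/2}e^{-n_2^2/2}\|f\|$. Consequently, for large $n_2$,
\begin{equation}\label{fin}
\mathcal C_T\ge T^{-1/2}e^{n_2^2/4}\qquad\text{for every }T>0 .
\end{equation}

It remains to estimate the coefficients. In the setting of Theorem \ref{lower}, Proposition \ref{ex}(a) gives $|a_{21}-1|\le C_1/n_1$ and
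\[
|a_{21}(t,x)-a_{21}(s,x)|\le\frac{C_1}{n_1}\min\{1,n_2^4|t-s|\}\le\frac{C_1n_2^{4\beta}}{n_1}|t-s|^\beta .
\]
If $\beta<1/4$, let $n_1$ be the least even integer not smaller than $\max\{n_0,C_1n_2^{4\beta}/\varepsilon\}$. Then \eqref{near1} holds, and $n_1\le n_2$ for large $n_2$. If $\beta=1/4$, let $n_1=n_2$, so that $a_{21}\equiv1$. In either case,
\begin{equation}\label{size}
\|a_{12}\|_\infty+\|B_{12}\|_\infty\le C\Lambda^{4-j}n_1n_2^{2-j}\le C_2\,n_2^{2(3-j+2\beta)},
\end{equation}
with $C_2$ independent of $n_2$. Given a large $A$, let $n_2$ be the largest even integer for which the right-hand side is at most $A$. The coefficients are then of type $(j,A)$, and $n_2^2\ge cA^{1/(3-j+2\beta)}$. Thus \eqref{fin} implies \eqref{low}, which proves Theorem \ref{lower}.

In the setting of Theorem \ref{nogain}, take $n_1=n_2$. Proposition \ref{ex}(b) gives $a_{21}\equiv1$ and
\[
\|a_{12}\|_\infty+\|B_{12}\|_\infty\le C\Lambda^{4-j}n_2^{2-j}\le C_2\,n_2^{2(3-j)} .
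\]
This is the final bound in \eqref{size} with $\beta=0$, and the same choice of $n_2$ completes the proof.
\end{proof}

\end{document}
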